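\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\G}{\mathbf{G}\,}
\newcommand{\F}{\mathbf{F}\,}
\newcommand{\Trap}{\mathsf{Trap}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Esc}{\mathsf{Esc}}
\newcommand{\Unb}{\mathsf{Unb}}
\newcommand{\Lev}{\mathsf{Lev}}
\newcommand{\leads}{\vartriangleright}

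\title{The limits of qualitative verification\\ on probabilistic regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic regular graphs are the Markov chains generated by
deterministic graph grammars with probabilities on their arcs. When the
degree is finite, both monadic second-order logic (MSO) and qualitative
PCTL are decidable on them. We determine, graph by graph, when the two
logics can be combined. On a probabilistic regular graph of finite
degree, MSO with the almost-sure until operator is decidable if and only
if the chain is \emph{concentrated}: from every initial vertex, along
almost every run, the hitting probabilities of the visited vertices stay
bounded away from zero. This condition can be decided from the grammar.
When it holds, every definable set of vertices can be effectively
coloured. When it fails, the theory of that single graph is undecidable,
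even without its labels. This extends the known undecidability of MSO
with a probabilistic path quantifier on the binary tree, and applies even
to a comb on which almost all runs converge to the same end.
\end{abstract}

\section{Introduction}

Programs that are both recursive and randomised give rise to Markov
chains with infinitely many states. Algorithms exist for properties of
the transition graph of such a chain, and for temporal properties that
hold with probability zero or one. It is natural to ask for a single
logic that covers both.

For transition graphs, the reference is monadic second-order logic (MSO).
It is decidable on the infinite binary tree~\cite{Rabin}, on configuration
graphs of pushdown automata~\cite{MS}, and on \emph{regular graphs}, which
are generated by deterministic graph grammars~\cite{Courcelle,Caucal}.
Since it quantifies over sets of vertices, MSO can ask whether there is a
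way of marking states that makes a given property true.

For Markov chains, the reference is PCTL. On probabilistic pushdown
automata, its qualitative fragment is decidable~\cite{EKM} and the full
logic is not~\cite{BKS05}. Bertrand and Morvan~\cite{BM} introduced
probabilistic regular graphs and carried these results over to them. For
graphs of finite degree, they showed that the vertices satisfying a
qualitative PCTL formula can be effectively coloured in the
grammar~\cite[Theorem~3.2]{BM}. Combinations of MSO with qualitative
probabilities have been studied on infinite words and on the full binary
tree. Mio, Skrzypczak and Michalewski~\cite{MSM} considered in particular
the quantifier $\nabla$, ``for almost every branch''. Boja\'nczyk, Kelmendi
and Skrzypczak~\cite{BKS19}, and Berthon \emph{et al.}~\cite{Berthon},
proved that MSO+$\nabla$ is undecidable on the binary tree with the
coin-tossing measure. These are the closest results we know of. They
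concern one Markov chain, and do not say on which other chains the
combination fails.

In this paper, we settle the question for every probabilistic regular
graph of finite degree. We call \emph{qualitative MSO} the extension of
MSO with the almost-sure until operator, applied to set variables. The
colouring theorem of~\cite{BM} extends to this logic when, from every
initial vertex $o$, almost every run $\pi_0\pi_1\cdots$ satisfies
\[
  \inf_n\ \prob(\text{an independent run from $o$ visits $\pi_n$})>0 .
\]
On every other graph of the class, the logic is undecidable
(Theorem~\ref{th:main}). The two cases can be told apart effectively. For
instance, simple random walk on a connected undirected regular graph of
finite degree has a decidable theory exactly when it is recurrent.

We show that undecidability has only two sources. The first is that the
run may go to infinity in a direction whose law has no atoms. Here we
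adapt an idea of~\cite{Berthon}, in which an adversary may swap the
outcomes of the coins of a probabilistic automaton, to arbitrary laws and
to runs that backtrack. The second source does not occur on the binary
tree: the direction is fixed, but the run makes arbitrarily deep
excursions on its way. Here we interpret MSO with the unbounding
quantifier~\cite{BPT}. The use of the Borel--Cantelli lemmas to express
unboundedness goes back to~\cite{MSM,BKS19}. Our analysis of runs builds
on the decomposition by minimal stack heights of~\cite{EKM}.

\section{Probabilistic regular graphs and their runs}

\subsection{Graph grammars and derivation trees}

A deterministic graph grammar has a finite set of ranked non-terminals,
among them an axiom $Z$ of arity $0$. Each non-terminal $A$ has one rule,
given by a finite hypergraph $H_A$ with as many distinguished
\emph{input} vertices as the arity of $A$. This hypergraph consists of
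labelled arcs, vertex colours and non-terminal hyperarcs. A hyperarc
labelled $A$ is rewritten into a fresh copy of $H_A$, glued along its
inputs. Rewriting all hyperarcs forever, starting from $Z$, produces a
\emph{regular graph}.

A \textsc{phr}-grammar $\calP$~\cite{BM} also assigns to each arc label
$a$ a rational $\mu(a)\in(0,1]$, so that the values of the arcs leaving
any vertex add up to $1$. The generated graph is then a Markov chain
$\M_\calP$, called a \emph{probabilistic regular graph}.

As for the algorithms of~\cite{BM}, \emph{we assume throughout that all
vertices have finite in- and out-degree}. The grammar can then be
effectively normalised so that no input of a rule lies on a non-terminal
hyperarc of that rule (see~\cite{Caucal} and \cite[Section~2.3]{BM}). All
our grammars are in this form.

The \emph{derivation tree} $\calT$ has one node for each rewritten
hyperarc, whose children are the hyperarcs created by that rewriting. Let
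$V_t$ be the finite set of vertices created at node $t$. The \emph{cone}
$D_t$ is the union of the sets $V_s$ over the subtree rooted at $t$. For
$v\in V_t$ we put $D(v)=D_t$, and we write $\Lev(v)$ for the depth of
$t$. The \emph{type} of $v$ is the vertex of the rule of which $v$ is a
copy. There are finitely many types, and each $V_t$ has at most one
vertex of each type. The normal form has two consequences.
\begin{itemize}
\item An arc joins vertices created at the same node, or at a node and
  its parent. In particular, a path enters and leaves $D_t$ only at
  vertices of $V_t$, and the degree is bounded.
\item If $v$ and $w$ have the same type, there is a canonical isomorphism
  from $D(v)$ to $D(w)$ that maps $v$ to $w$. It preserves labelled arcs,
  types and the tree structure.
\end{itemize}

\begin{example}\label{ex:comb}
Let $A$ and $B$ have arity one, and denote their input by $\iota$. The
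rules are:
\begin{align*}
H_Z&:\quad A(v_0),\\
H_A&:\quad \iota\xrightarrow{a}x,\quad \iota\xrightarrow{a}y,\quad
           y\xrightarrow{d}\iota,\quad A(x),\quad B(y),\\
H_B&:\quad \iota\xrightarrow{u}z,\quad z\xrightarrow{d}\iota,\quad B(z).
\end{align*}
Put $\mu(a)=\frac12$, $\mu(u)=\alpha$ and $\mu(d)=1-\alpha$, for a
rational $0<\alpha<1$. The graph is a comb on $\N\times\N$. From $(k,0)$
the chain moves to $(k+1,0)$ or $(k,1)$ with equal probabilities. From
$(k,j)$ with $j\geq1$, it moves up its tooth with probability $\alpha$,
and down otherwise.
\end{example}

\subsection{Traps and concentration}

In this subsection, $\M$ is any countable Markov chain of finite degree.
Runs are written $\pi=\pi_0\pi_1\cdots$, and $\prob(v\models\phi)$ is the
probability that a run from $v$ satisfies $\phi$. We use the operators
$\mathbf{X}$, $\mathbf{U}$, $\mathbf{F}$ and $\mathbf{G}$ (next, until,
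eventually, always) with sets of vertices as atoms. Paths and
reachability follow the direction of arcs. Adjacency, connectedness and
distance ignore it.

A run \emph{diverges} if it visits each vertex finitely often. We use
three standard facts without comment. First, almost every run either
diverges, or enters a recurrent class and visits all its vertices.
Second, if runs from some vertex have a suffix in a set $A$ with positive
probability, then $\prob(v\models A)>0$ for some $v$. Third, if each event
of a sequence has probability at least $\varepsilon$, then with
probability at least $\varepsilon$ infinitely many of them occur.

\begin{lemma}\label{lem:fair}
Let $A$ be a measurable set of runs that contains every run with a suffix
in $A$, and let $c>0$. Almost every run that visits
$\{v\mid\prob(v\models A)\geq c\}$ infinitely often belongs to $A$.
\end{lemma}

\begin{proof}
The conditional probability of $A$ given $\pi_0\cdots\pi_n$ is at least
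$\prob(\pi_n\models A)$. By L\'evy's zero--one law, it tends to $0$ almost
surely outside $A$.
\end{proof}

\begin{definition}
Put $h_o(y)=\prob(o\models\F y)$. The chain is \emph{concentrated} if, for
every vertex $o$, almost every run $\pi$ from $o$ satisfies
$\inf_n h_o(\pi_n)>0$.
\end{definition}

\begin{definition}
A set $X$ of vertices is a \emph{trap}, written $\Trap(X)$, if
$\prob(x\models\G X)>0$ for some $x$. We write $\Inf(X,Y)$ if
$\prob(x\models\G X\wedge\G\F Y)>0$ for some $x$. A \emph{region} is a
pair $(X,o)$ such that $X$ is a trap, all its vertices are reachable from
$o$ inside $X$, and almost every run that stays in $X$ diverges.
\end{definition}

In a region, $\Trap(X)$ and $\Inf(X,Y)$ can always be witnessed by $x=o$.

\begin{lemma}\label{lem:region}
Let $(X,o)$ be a region, $f(y)=\prob(o\models X\Until y)$, and
$Y\subseteq X$.
\begin{enumerate}[(a)]
\item If $\sum_{y\in Y}f(y)<\infty$, then $\Inf(X,Y)$ fails.
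\item If $Y$ is infinite and $f\geq\varepsilon$ on $Y$, then with
  probability at least $\varepsilon$ a run from $o$ stays in $X$ and
  visits infinitely many vertices of $Y$.
\item If $\M$ is concentrated, almost every run $\pi$ from $o$ that stays
  in $X$ satisfies $\inf_n f(\pi_n)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) follows from the first Borel--Cantelli lemma and divergence. For
(b), a run that satisfies $X\Until y$ for infinitely many $y$ never leaves
$X$.

For (c), let $K_\varepsilon$ be the set of $y\in X$ with
$h_o(y)\geq\varepsilon$ and $\prob(y\models\F\G X)\geq\frac12$. By
concentration, and by Lemma~\ref{lem:fair} applied to the complement of
$\F\G X$, almost every run from $o$ that stays in $X$ has a suffix inside
$K_\varepsilon$ for some $\varepsilon>0$. As $f$ is positive on $X$, it is
enough to show that $f$ is bounded away from $0$ on $K_\varepsilon$.
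Otherwise, $f$ is summable on some infinite $Y\subseteq K_\varepsilon$. A
run from $o$ visits infinitely many vertices of $Y$ with probability at
least $\varepsilon$, and by Lemma~\ref{lem:fair} almost every such run
satisfies $\F\G X$. Hence $\Inf(X,Y)$ holds, contradicting (a).
\end{proof}

\subsection{Diverging runs in regular graphs}

We return to $\M=\M_\calP$. A diverging run has a \emph{limit branch} in
$\calT$, made of the nodes $t$ such that the run eventually stays in
$D_t$. Let $\Esc(v)$ be the set of runs from $v$ that diverge and stay in
$D(v)$. We call $v$ \emph{escaping} if this set has positive probability.
Considering the last entry of a run into a cone gives the following
property.
\begin{itemize}
\item[(E)] Almost every diverging run $\pi$ visits an escaping vertex of
  $V_t$, for each node $t$ of its limit branch with $\pi_0\notin D_t$.
\end{itemize}

For escaping vertices $v$ and $w$, write $v\leads w$ if $w$ is reachable
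from $v$ inside $D(v)$. This relation is reflexive and transitive. Let
$R(v)$ be the set of vertices that lie on a path inside $D(v)$ from $v$ to
an escaping vertex. Then $v\leads w$ implies $R(w)\subseteq R(v)$. An
escaping vertex $v$ is \emph{final} if, whenever $v\leads w$, we have
$w\leads v'$ for some $v'$ of the same type as $v$. All these notions are
preserved by the canonical isomorphisms between cones.

\begin{lemma}\label{lem:final}
\begin{enumerate}[(a)]
\item If $v$ is escaping, then $(R(v),v)$ is a region, and for runs from
  $v$ the events $\Esc(v)$ and $\G R(v)$ coincide up to a null set.
\item Almost every diverging run has a suffix in $\Esc(w)$ for some final
  vertex $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (E), almost every run of $\Esc(v)$ visits escaping vertices
infinitely often, so it stays in $R(v)$. Conversely, from each vertex of
$R(v)$ the run diverges with positive probability. Hence $R(v)$ has no
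recurrent vertex, and almost every run that stays in it diverges. The
reachability condition holds by definition.

(b) Given an escaping $v$, choose $w$ with $v\leads w$ so that the set of
types of $\{w'\mid w\leads w'\}$ is minimal for inclusion. Then $w$ is
final. With positive probability, a run from $v$ goes to $w$ inside $D(v)$
and continues with a run of $\Esc(w)$. As there are finitely many types,
this probability can be bounded below independently of $v$. We conclude
by (E) and Lemma~\ref{lem:fair}.
\end{proof}

\begin{definition}
A final vertex $v$ is \emph{branching} if $v\leads w$ and $v\leads w'$ for
two vertices with disjoint cones.

Otherwise, the nodes of the vertices $w$ with $v\leads w$ are pairwise
comparable, and by (E) they have unbounded depth. They determine a branch
of $\calT$, the \emph{axis} of $v$. A \emph{side cone} is a cone
$D_s\subseteq D(v)$ where $s$ is off the axis and its parent is on it. We
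call $v$ \emph{thin} if every side cone has finite intersection with
$R(v)$, and \emph{hairy} if not.
\end{definition}

By (E), if $v$ is thin or hairy, its axis is the limit branch of almost
every run of $\Esc(v)$.

\begin{example}\label{ex:final}
In Example~\ref{ex:comb}, if $\alpha\leq\frac12$, the run returns from
each tooth almost surely. The vertices $(k,0)$ with $k\geq1$ are then
final and hairy. If $\alpha>\frac12$, the final vertices are the $(k,j)$
with $j\geq2$, and they are thin.
\end{example}

Let $v$ be final and not branching. There is a vertex $v_1$ of the same
type with $v\leads v_1$ and $\ell=\Lev(v_1)-\Lev(v)\geq1$. Let
$\sigma:D(v)\to D(v_1)\subseteq D(v)$ be the canonical isomorphism. Put
$v_k=\sigma^k(v)$ and let $t_k$ be the node of $v_k$. Then
$v_k\leads v_{k+1}$. The map $\sigma$ shifts the axis along itself and
sends side cones to side cones. The sets
\[
  S_k=D(v_k)\setminus D(v_{k+1})=\sigma^k(S_0)
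\]
partition $D(v)$. Each consists of finitely many vertices created on the
axis and finitely many side cones.

\begin{lemma}\label{lem:periodic}
With these notations, there are $k_0\in\N$ and $R_*\subseteq S_0$ such
that:
\begin{enumerate}[(a)]
\item $R(v)\cap S_k\subseteq\sigma^k(R_*)$ for all $k$, with equality for
  $k\geq k_0$;
\item if $E\subseteq R_*$ is finite and $Y$ is an infinite subset of
  $\bigcup_{k\geq k_0}\sigma^k(E)$, then almost every run of $\Esc(v)$
  visits $Y$ infinitely often.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $R_k=\sigma^{-k}(R(v)\cap S_k)$. Since
$\sigma(R(v))=R(v_1)\subseteq R(v)$, the sequence $(R_k)$ is
non-decreasing. A path inside $D(v)$ from $v$ to an escaping vertex starts
and ends outside every side cone. So a vertex of a side cone $D_s$
belongs to $R(v)$ if and only if it lies on a path inside $D_s$ whose two
endpoints are in $R(v)\cap V_s$. Hence $R_k$ is determined by its
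intersection with a fixed finite subset of $S_0$. The sequence is
therefore eventually constant, and we let $R_*$ be its limit.

(b) We first show that if $v\leads w$, then $w\leads v_m$ for some $m$.
Consider the vertices $v'$ of the same type as $v$ with $v\leads v'$. They
are created on the axis, so each is determined by its offset
$\Lev(v')-\Lev(v)$. By transitivity, the offsets form a submonoid
$\Lambda$ of $(\N,+)$. As $v$ is final, $w\leads v'$ for one of these
vertices, say of offset $m$. Since $(\ell-1)m\in\Lambda$, we have
$v'\leads v''$ for the vertex $v''$ of offset $\ell m$, which is $v_m$.

The set $V_{t_0}$ is finite and $v_j\leads v_{j+1}$ for all $j$. So there
are $J$ and $N$ such that every $u\in V_{t_0}$ with $u\leads v_j$ for some
$j$ has a path to $v_J$ of length at most $N$ inside $D(v)$. Applying
$\sigma^k$, every $w\in V_{t_k}$ with $v\leads w$ has a path to $v_{k+J}$
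of length at most $N$. Moreover, $\sigma^{k_0}(E)$ is a finite subset of
$R(v)$, so its vertices are reachable from $v$ inside $D(v)$ in at most
$N'$ steps, for some $N'$. Thus $w$ reaches every vertex of
$\sigma^{k+J+k_0}(E)$ in at most $N+N'$ steps.

By (E), almost every run of $\Esc(v)$ visits such a $w$ for every
$k\geq1$. It is therefore infinitely often within $N+N'$ steps of $Y$.
Arc probabilities are bounded below, so by Lemma~\ref{lem:fair} it almost
surely visits $Y$. The same holds for each of the countably many cofinite
subsets of $Y$, which proves (b).
\end{proof}

\section{Verification of qualitative MSO properties}

\subsection{Markov chains and qualitative MSO}

Formulae of MSO are built from equality, membership, colours and labelled
arcs, using Boolean connectives and quantifiers over vertices and sets of
vertices. \emph{Qualitative MSO} has one more atomic formula,
\[
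  x\models X\Until^{=1}Y ,
\]
which holds when $\prob(x\models X\Until Y)=1$. The other qualitative PCTL
operators are negations of this one or depend only on the graph, so
qualitative PCTL is a fragment of the logic. The \emph{theory} of $\M$ is
the set of sentences true in $\M$. Its \emph{unlabelled theory} is
defined in the same way, but with no colours and a single relation
``there is an arc from $x$ to $y$''.

\begin{lemma}\label{lem:define}
The predicates $\Until^{=1}$ and $\Trap$ are MSO-definable from each
other, and $\Inf$ is MSO-definable from them, using only the unlabelled
arcs.
\end{lemma}

\begin{proof}
A set $X$ is a trap if and only if, from some vertex, its complement is
not reached almost surely. Conversely, let $W$ be the set of vertices
reachable from $x$ by a path lying entirely in $X\setminus Y$. Then
$x\models X\Until^{=1}Y$ if and only if $x$ and all successors of vertices
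of $W$ are in $X\cup Y$, and $W$ is not a trap.

We claim that $\Inf(X,Y)$ is equivalent to
\[
  \exists X'\subseteq X\ \bigl(\Trap(X')\wedge\neg\Trap(X'\setminus Y)\bigr).
\]
Given such an $X'$, almost every run that stays in $X'$ visits $Y$
infinitely often, so $\Inf(X,Y)$ holds. For the converse we use the
classical construction of almost closed sets~\cite{Blackwell}. Let
$X'=\{x\in X\mid\prob(x\models\G\F Y)\geq\frac12\}$. By
Lemma~\ref{lem:fair} applied to the complement of $\G\F Y$, almost every
run satisfying $\G X\wedge\G\F Y$ has a suffix inside $X'$. So $X'$ is a
trap. By the same lemma applied to $\G\F Y$, the set $X'\setminus Y$ is
not a trap.
\end{proof}

Let $\M_\calP^+$ be the graph $\M_\calP$ together with the tree $\calT$,
the relation $v\in V_t$, and one colour for each type. A vertex is a pair
made of a node and a type, and $\calT$ is a regular tree. Hence the MSO
theory of $\M_\calP^+$ is decidable, uniformly in $\calP$, by Rabin's
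theorem~\cite{Rabin}.

\begin{theorem}\label{th:main}
Let $\calP$ be a \textsc{phr}-grammar that generates a graph of finite
degree. The following are equivalent:
\begin{enumerate}[(1)]
\item $\M_\calP$ is concentrated;
\item all final vertices are thin;
\item the predicate $\Until^{=1}$ is MSO-definable in $\M_\calP^+$;
\item the qualitative MSO theory of $\M_\calP$ is decidable;
\item the unlabelled qualitative MSO theory of $\M_\calP$ is decidable.
\end{enumerate}
Given $\calP$, one can decide whether they hold. If they do, then from
$\calP$ and a qualitative MSO formula $\varphi(x)$ one can compute a
grammar for the same graph in which a new colour marks the vertices
satisfying $\varphi$.
\end{theorem}

The next three subsections treat thin, branching and hairy vertices. The
proof is assembled in Section~\ref{sec:end}.

\subsection{Model checking in the thin case}

\begin{proposition}\label{prop:thin}
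Assume that all final vertices are thin. Then a set is a trap if and only
if it contains a recurrent class, or $R(v)$ for some final $v$. Moreover,
$\M_\calP$ is concentrated.
\end{proposition}

\begin{proof}
For a thin vertex $v$, the set $R_*$ and all the sets $R(v)\cap S_k$ are
finite. Lemma~\ref{lem:periodic} with $E=R_*$ then gives:
\begin{equation}\label{eq:thin}
\text{each infinite subset of $R(v)$ is visited by almost every run of
$\Esc(v)$.}
\end{equation}

Recurrent classes and the sets $R(v)$ are traps. Conversely, let $X$ be a
trap that contains no recurrent class. Almost every run that stays in $X$
diverges. By Lemma~\ref{lem:final}(b), there is a final $v$ such that,
with positive probability, a run from $v$ belongs to $\Esc(v)$ and stays
in $X$. By~\eqref{eq:thin}, $R(v)\setminus X$ is finite. So
$R(v_k)\subseteq X$ for large $k$, and $v_k$ is final.

Now fix $o$. The function $h_o$ is positive on the vertices reachable from
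$o$, and constant on each recurrent class. This settles the runs that
enter such a class. By Lemma~\ref{lem:final}, almost every other run
reaches a final $v$ and then stays in $R(v)$. Since
$h_o(y)\geq h_o(v)h_v(y)$, it remains to show that $h_v$ is bounded away
from $0$ on $R(v)$. If it were not, some infinite $Y\subseteq R(v)$ would
satisfy $\sum_{y\in Y}h_v(y)<\prob(v\models\Esc(v))$,
contradicting~\eqref{eq:thin}.
\end{proof}

\begin{proposition}\label{prop:effective}
Given $\calP$, one can decide whether all final vertices are thin. If they
are, one can compute an MSO definition of $\Trap$ in $\M_\calP^+$.
\end{proposition}

\begin{proof}
Let $C$ be the set of vertices $w$ from which the run almost surely
returns to $w$ without leaving $D(w)$. These vertices are recurrent. Every
recurrent class meets $C$, since it lies in the cone of any of its
vertices of least level. So the recurrent classes are exactly the sets of
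vertices reachable from a single vertex of $C$. Up to a null set, a run
diverges if and only if it avoids $C$. Therefore
\begin{align*}
w\in C&\iff w\models\mathbf{X}^{=1}\bigl(D(w)\Until^{=1}\{w\}\bigr),\\
w\text{ is escaping}&\iff
  w\not\models\mathbf{F}^{=1}\bigl(C\vee\neg D(w)\bigr).
\end{align*}
Both properties depend only on the type of $w$. For a given $w$, the sets
$\{w\}$ and $D(w)$ can be coloured in the grammar, by unfolding it up to
the node of $w$ and using fresh copies of the non-terminals below that
node. Qualitative PCTL is decidable on probabilistic regular graphs of
finite degree~\cite[Theorem~3.2]{BM}. By testing one vertex of each type,
we compute the types in $C$, and then the escaping types.

With these two lists, MSO defines in $\M_\calP^+$ the recurrent classes,
the relation $\leads$, the sets $R(v)$, and the final vertices. It also
defines finiteness: by K\"onig's lemma, a set of vertices is infinite if
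and only if it meets all the cones along some infinite branch. So ``all
final vertices are thin'' is an MSO sentence, which we can decide. When it
is true, Proposition~\ref{prop:thin} gives the definition of $\Trap$.
\end{proof}

\subsection{Undecidability in the branching case}

Let $(X,o)$ be a region in a chain of finite degree. Two diverging runs
inside $X$ have the same \emph{end} if, for every finite set $E$, they
eventually stay in the same connected component of $X\setminus E$. The
region is \emph{atomless} if, for each end, the runs from $o$ that stay in
$X$ and have this end form a null set.

\begin{lemma}\label{lem:branching}
If $v$ is branching, the region $(R(v),v)$ is atomless.
\end{lemma}

\begin{proof}
A cone is separated from the rest of the graph by finitely many vertices.
So runs with the same end have the same limit branch. Fix a branch
$\zeta$, and let $A$ be the set of diverging runs whose limit branch is
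not $\zeta$.

Let $v\leads u$. Since $v$ is final and branching, $u\leads w$ and
$u\leads w'$ for two vertices with disjoint cones. The node of at least
one of them is off $\zeta$. So $\prob(u\models A)\geq c$, where $c>0$ can
be chosen independently of $u$ because there are finitely many types. By
(E) and Lemma~\ref{lem:fair}, almost every run of $\Esc(v)$ is in $A$.
\end{proof}

A \emph{simple probabilistic automaton} $\calA$ over an alphabet $\Sigma$
is a complete deterministic finite automaton over $\Sigma\times\{0,1\}$.
It reads a word of $\Sigma^*$ with the second components supplied by
independent fair coins. It \emph{has value $1$} if it accepts words with
probabilities arbitrarily close to $1$. Whether a given simple
probabilistic automaton has value $1$ is undecidable~\cite{GO}; see
also~\cite{FGHO}.

\begin{proposition}\label{prop:atomless}
Let $\M$ be any countable Markov chain of finite degree with an atomless
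region. Then $\M$ is not concentrated, and its unlabelled theory is
undecidable.
\end{proposition}

\begin{proof}
Let $(X,o)$ be the region. If $\M$ were concentrated,
Lemma~\ref{lem:region}(c) would give a diverging run $\pi$ inside $X$ on
which $f\geq\varepsilon>0$. By Lemma~\ref{lem:region}(b), with probability
at least $\varepsilon$ a run from $o$ would stay in $X$ and share
infinitely many vertices with $\pi$. Almost every such run has the same
end as $\pi$, a contradiction.

We now construct from $\calA$ a sentence $\Phi_\calA$ that holds in $\M$
if and only if $\calA$ has value $1$.

\smallskip\noindent\emph{The sentence.}
Given disjoint sets $K_0,K_1,K_2$ with union $K$, call \emph{cells} the
connected components of each $K_i$. A cell of $K_{i+1\bmod 3}$ is a
\emph{child} of a cell of $K_i$ if they are adjacent. Suppose that this
relation makes the cells a rooted tree. Suppose also that some cells carry
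a label in $(\Sigma\times\{0,1\})\cup\{\#\}$, and that the root carries
$\#$.

On the path from the root to a cell $C$, both included, let $C_0$ be the
last cell labelled $\#$. Let $C_1,\dots,C_n$ be the labelled cells after
it, with labels $(a_j,b_j)$. A set $Z$ of cells \emph{rejects} $C$ if
$\calA$ rejects $a_1\cdots a_n$ when its coins are
\[
  b_j\oplus[C_{j-1}\in Z]\qquad(1\leq j\leq n).
\]
For $Y\subseteq K$, let $Y_Z$ be the set of vertices of $Y$ whose cell is
rejected by $Z$. The sentence $\Phi_\calA$ states that there are such a
labelled tree of cells and a set $Y\subseteq K$ with
\[
  \Inf(K,Y)\ \wedge\ \forall Z\ \neg\Inf(K,Y_Z).
\]
Sets of cells are represented by their unions, and the run of a finite
automaton along a path of a tree is MSO-definable. By
Lemma~\ref{lem:define}, $\Phi_\calA$ is a sentence of unlabelled
qualitative MSO.

\smallskip\noindent\emph{If $\calA$ does not have value $1$, then
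$\Phi_\calA$ fails.}
There is $\delta>0$ such that each word is rejected with probability at
least $\delta$. Take any labelled tree of cells and any $Y$ with
$\Inf(K,Y)$. Put each cell in $Z$ independently with probability
$\frac12$. The cells $C_0,\dots,C_{n-1}$ above are distinct, so the coins
are independent and fair. Thus each $y\in Y$ is in $Y_Z$ with probability
at least $\delta$. A fixed run that visits $Y$ infinitely often therefore
visits $Y_Z$ infinitely often with probability at least $\delta$ over $Z$.
By Fubini's theorem, $\Inf(K,Y_Z)$ holds for some $Z$.

\smallskip\noindent\emph{If $\calA$ has value $1$, then $\Phi_\calA$
holds.}
We first build a tree of cells with $K=X$. Write $|x|$ for the distance
from $o$ to $x$ in the graph induced by $X$. Choose $0=r_0<r_1<\cdots$ and
put $L_j=\{x\in X\mid r_j\leq|x|<r_{j+1}\}$. Spheres are finite, so we can
take $r_{j+1}$ large enough that any two vertices with $|x|=r_j$ which are
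connected in $\{|x|\geq r_j\}$ are already connected in $L_j$. Each vertex
of $L_j$ is joined inside $L_j$ to that sphere by a geodesic towards $o$.
So each component of $\{|x|\geq r_j\}$ contains exactly one component of
$L_j$, and each component of $L_{j+1}$ is adjacent to exactly one
component of $L_j$.

Let $K_i$ be the union of the $L_j$ with $j\equiv i\pmod 3$. The cells
form a locally finite tree, and those of depth $j$ are the components of
the finite set $L_j$. Let $\nu$ be the law of the run from $o$ conditioned
on $\G X$. Under $\nu$, the run almost surely converges to a branch of
this tree, and runs with the same branch have the same end. Write $\nu(C)$
for the probability that the branch passes through $C$. Every branch has
probability $0$, so by K\"onig's lemma the maximum of $\nu(C)$ over the
cells of depth $d$ tends to $0$. A greedy choice then gives:
\begin{itemize}
\item[($*$)] For all $d$ and $\eta>0$, there is $d'>d$ and an assignment
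  of bits to the cells of depth $d'$ such that, below each cell $C$ of
  depth $d$, each bit has total mass at most $(\frac12+\eta)\nu(C)$.
\end{itemize}

For $i\geq1$, let $w_i$ be a word of length $n_i$ that is rejected with
probability at most $2^{-i}$. Take $\eta_i>0$ with
$(1+2\eta_i)^{n_i}\leq2$. Starting with $d_{1,0}=0$, we choose depths
\[
  d_{i,0}<d_{i,1}<\dots<d_{i,n_i}<e_i<d_{i+1,0}
\]
as follows. The cells of depth $d_{i,0}$ are labelled $\#$. The depth
$d_{i,j}$ is obtained from $d_{i,j-1}$ and $\eta_i$ by ($*$). Its cells
are labelled with the $j$-th letter of $w_i$ and with their bit. Finally,
$e_i$ is so large that, with $\nu$-probability at least $1-2^{-i}$, the
run never returns to depth $d_{i,n_i}$ after reaching depth $e_i$. This is
possible because the run diverges almost surely. Let
$Y=\bigcup_iL_{e_i}$. Diverging runs cross every depth, so $\Inf(X,Y)$
holds.

Fix $Z$ and $i$, and consider the coins used for $w_i$ along the limit
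branch. The cell of depth $d_{i,j-1}$ determines the earlier coins, and
also whether $Z$ swaps the $j$-th coin. Given that cell, the $j$-th coin
therefore takes each value with probability at most $\frac12+\eta_i$. So
each sequence of coins has probability at most $2\cdot2^{-n_i}$, and the
branch yields a rejecting sequence with probability at most $2\cdot2^{-i}$.

Except with probability $2^{-i}$, all visited cells of depth $e_i$ lie
below the cell of depth $d_{i,n_i}$ on the limit branch. So the run visits
$Y_Z\cap L_{e_i}$ with $\nu$-probability at most $3\cdot2^{-i}$. By the
Borel--Cantelli lemma and divergence, $\Inf(X,Y_Z)$ fails.
\end{proof}

\subsection{Undecidability in the hairy case}

For a hairy vertex the limit branch is not random, so it provides no
coins. We use instead the depth of the excursions into side cones.

\begin{definition}\label{def:comb}
A \emph{comb} is a region $(X,o)$ with a sequence $T_0,T_1,\dots$ of
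pairwise disjoint subsets of $X\setminus\{o\}$, its \emph{teeth}, that
satisfies the two conditions below. An \emph{entrance} is a vertex of some
$T_k$ with a predecessor in $X\setminus T_k$.
\begin{enumerate}[(i)]
\item Each $T_k$ is infinite, and $\Inf(X,T_k)$ fails.
\item $\Inf(X,Y)$ holds for every infinite set $Y$ of entrances.
\end{enumerate}
The comb is \emph{definable} if the preorder
$\bigcup_{k\leq k'}T_k\times T_{k'}$ is defined in the unlabelled graph by
an MSO formula with set parameters.
\end{definition}

\begin{lemma}\label{lem:hairy}
If some final vertex is hairy, then $\M_\calP$ has a definable comb.
\end{lemma}

\begin{proof}
Let $v$ be hairy, and take the region $(R(v),v)$. By
Lemma~\ref{lem:periodic}(a), some side cone $D_s\subseteq S_0$ has
infinite intersection with $R_*$. We index the teeth from $k_0$, and put
\[
  T_k=R(v)\cap\sigma^k(D_s)=\sigma^k(R_*\cap D_s),\qquad
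  E_k=\sigma^k(R_*\cap V_s).
\]
Almost every run of $\Esc(v)$ has the axis as its limit branch, which
gives (i). The entrances of $T_k$ lie in $E_k$, so
Lemma~\ref{lem:periodic}(b) gives (ii).

It remains to define the preorder. Since $R(v)$ is connected and $\sigma$
preserves arcs, there is $N$ such that every set $E_k\cup E_{k+1}$ has
diameter at most $N$ in the graph. Levels show that vertices of $E_k$ and
$E_{k'}$ are at distance at least $|k-k'|$. Take as parameters the unions
of the sets $E_k$ over each residue class of $k$ modulo $N+2$. For
$z\in E_k$ and $z'\in E_{k'}$, each of the conditions $k'=k$ and $k'=k+1$
holds exactly when it holds modulo $N+2$ and $z,z'$ are at distance at
most $N$. Transitive closure then defines $k\leq k'$.

Distinct teeth are not adjacent, and each vertex of $T_k$ is connected to
$E_k$ inside $T_k$. With $\bigcup_kT_k$ as a further parameter, the
definition therefore extends to all vertices of the teeth.
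\end{proof}

The next lemma shows that the qualitative conditions (i) and (ii) force
quantitative estimates. This is what will allow a formula to recognise
suitable parameters.

\begin{lemma}\label{lem:weights}
Consider a comb in a chain whose non-zero transition probabilities are at
least $p>0$, and put $f(y)=\prob(o\models X\Until y)$. There is $\kappa>0$
such that:
\begin{enumerate}[(a)]
\item for $0<\varepsilon\leq\kappa$, each tooth has a vertex $y$ with
  $p\varepsilon\leq f(y)<\varepsilon$;
\item if $Y\subseteq\bigcup_kT_k$ has at most one vertex in each tooth,
  then $\Inf(X,Y)$ holds if and only if $\sum_{y\in Y}f(y)=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa$ be the infimum of $f$ over all entrances. If it were $0$,
then $f$ would be summable on an infinite set of entrances, contradicting
(ii) and Lemma~\ref{lem:region}(a). So $\kappa>0$.

(a) By (i) and Lemma~\ref{lem:region}(b), $T_k$ has a vertex $y'$ with
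$f(y')<\varepsilon$. It is reachable inside $T_k$ from an entrance, at
which $f\geq\varepsilon$. Let $y$ be the first vertex of this path with
$f(y)<\varepsilon$. Its predecessor has $f\geq\varepsilon$, so
$f(y)\geq p\varepsilon$.

(b) One direction is Lemma~\ref{lem:region}(a). For the other, put
$g(x,y)=\prob(x\models X\Until y)$. For an entrance $z$ we have
$f(y)\geq f(z)g(z,y)\geq\kappa\,g(z,y)$. Let $y,y'\in Y$ be distinct. A
path inside $X$ from $y'$ to $y$ passes through an entrance of the tooth
of $y$, so $g(y',y)\leq f(y)/\kappa$ by the strong Markov property. Let
$A_y$ be the event $X\Until y$ for runs from $o$. Distinguishing which
vertex is reached first, we get
\[
  \prob(A_y\cap A_{y'})\leq f(y)g(y,y')+f(y')g(y',y)
  \leq\tfrac2\kappa f(y)f(y').
\]
The Kochen--Stone lemma~\cite{KS} states that if
$\sum_i\prob(A_i)=\infty$, then infinitely many $A_i$ occur with
probability at least
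\[
  \limsup_n\ \frac{\bigl(\sum_{i\leq n}\prob(A_i)\bigr)^2}
                  {\sum_{i,j\leq n}\prob(A_i\cap A_j)} .
\]
Here this is at least $\kappa/2$, so $\Inf(X,Y)$ holds.
\end{proof}

The \emph{unbounding quantifier} $\Unb Z.\varphi(Z)$ states that $\varphi$
holds for finite sets of arbitrarily large size. The theory of $(\N,<)$ in
MSO with this quantifier is undecidable~\cite{BPT}.

\begin{proposition}\label{prop:comb}
Let $\M$ be any countable Markov chain of finite degree whose non-zero
transition probabilities are bounded away from $0$. If $\M$ has a
definable comb, then it is not concentrated, and its unlabelled theory is
undecidable.
\end{proposition}

\begin{proof}
Choose $y_k\in T_k$ by Lemma~\ref{lem:weights}(a) with
$\varepsilon=\kappa/(k+1)$. By Lemma~\ref{lem:weights}(b), with positive
probability a run from $o$ stays in $X$ and visits infinitely many $y_k$.
Since $f(y_k)\to0$, Lemma~\ref{lem:region}(c) shows that $\M$ is not
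concentrated.

\smallskip\noindent\emph{Recognising combs.}
Let $\theta(y,y',\bar P)$ define the preorder of the given comb for some
value of $\bar P$. There is a formula $\mathsf{Comb}(X,o,\bar P)$ stating
that $\theta$ defines a total preorder on a subset of $X$, that its
classes have order type $\omega$, and that they are the teeth of a comb
with region $(X,o)$. Indeed, order type $\omega$ is MSO-definable.
Divergence in a region amounts to $\forall x\,\neg\Inf(X,\{x\})$. Lastly,
as $X$ is connected and has finite degree, a subset of $X$ is finite if
and only if it is contained in a connected subset of $X$ with no induced
ray. An induced ray is a connected set in which one vertex has exactly one
neighbour and all others have exactly two, loops being ignored.

\smallskip\noindent\emph{Expressing unboundedness.}
Fix any comb. We represent $k\in\N$ by any vertex of $T_k$, and a subset
of $\N$ by a union of teeth. This interprets MSO over $(\N,<)$.

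An infinite set $B\subseteq\N$ containing $0$ cuts $\N$ into
\emph{blocks}, the intervals $[b,b')$ between its consecutive elements.
For $I\subseteq\N$, let $W(B,I)$ mean that the intersections of $I$ with
the blocks have unbounded size. Then $\Unb Z.\varphi(Z)$ holds if and only
if there are $B$ and $I$ with $W(B,I)$ such that each of these
intersections is contained in a finite set satisfying $\varphi$. One
direction is clear. For the other, suppose that the first $i-1$ blocks
cover $[0,b)$. Take a finite $Z$ satisfying $\varphi$ with $|Z|\geq b+i$,
let the next block be $[b,\max Z+1)$, and let $I$ agree with $Z$ on it.

So it suffices to express $W$. We claim that $W(B,I)$ holds if and only if
there is a set $Y\subseteq\bigcup_{k\in I}T_k$, with at most one vertex in
each tooth, such that:
\begin{itemize}
\item $\Inf(X,Y)$ holds;
\item $\Inf(X,Y')$ fails for every $Y'\subseteq Y$ that has at most one
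  vertex in $\bigcup_{k\in J}T_k$ for each block $J$.
\end{itemize}
If $W(B,I)$ fails, any such $Y$ is a finite union of such sets $Y'$, so
the two conditions are incompatible. If $W(B,I)$ holds, take distinct
blocks $J_1,J_2,\dots$ with $|I\cap J_i|\geq2^i$. For each
$k\in I\cap J_i$, choose $y_k\in T_k$ with
$p\kappa2^{-i}\leq f(y_k)<\kappa2^{-i}$, and let $Y$ consist of these
vertices. Each $J_i$ contributes at least $p\kappa$ to the sum of $f$ over
$Y$, so this sum is infinite. The sum over any $Y'$ is at most $\kappa$.
The claim follows from Lemma~\ref{lem:weights}(b).

Thus each sentence $\psi$ of MSO with $\Unb$ translates effectively into a
formula $\psi^*(X,\bar P)$ that is equivalent to $\psi$ whenever
$\mathsf{Comb}(X,o,\bar P)$ holds. Since $\mathsf{Comb}$ is satisfiable in
$\M$, the sentence $\psi$ is true in $(\N,<)$ if and only if $\M$
satisfies $\exists X,o,\bar P\,(\mathsf{Comb}\wedge\psi^*)$.
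\end{proof}

\subsection{Proof of the characterisation and consequences}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Condition (2) implies (1) by Proposition~\ref{prop:thin}. It implies (3)
by Proposition~\ref{prop:effective} and Lemma~\ref{lem:define}. Condition
(3) implies (4) by Rabin's theorem, and (4) implies (5).

If (2) fails, some final vertex is branching or hairy. Then (1) and (5)
both fail, by Lemma~\ref{lem:branching} and
Proposition~\ref{prop:atomless} in the first case, and by
Lemma~\ref{lem:hairy} and Proposition~\ref{prop:comb} in the second. So
the five conditions are equivalent, and they are decidable by
Proposition~\ref{prop:effective}.

When they hold, $\varphi(x)$ translates effectively into MSO over
$\M_\calP^+$. For each type, the nodes whose vertex of that type satisfies
$\varphi$ form an MSO-definable subset of the regular tree $\calT$. Their
addresses therefore form an effectively regular language~\cite{Rabin}.
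Indexing the non-terminals by the states of deterministic automata for
these languages gives the required coloured grammar.
\end{proof}

\begin{example}
By Example~\ref{ex:final}, the comb of Example~\ref{ex:comb} has a
decidable theory if and only if $\alpha>\frac12$. Decidability thus
depends on the probabilities as well as on the graph. For
$\alpha\leq\frac12$, the theory is undecidable although the underlying
graph is a tree with countably many ends and almost all runs converge to
the same one.
\end{example}

\begin{corollary}
Let $\calP$ be a \textsc{phr}-grammar of finite degree, in normal form.
\begin{enumerate}[(a)]
\item If each rule has at most one non-terminal hyperarc, the qualitative
  MSO theory of $\M_\calP$ is decidable.
\item If $\M_\calP$ is simple random walk on a connected undirected graph,
  this theory is decidable if and only if the walk is recurrent.
\end{enumerate}
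\end{corollary}

\begin{proof}
(a) The derivation tree is a path, so all final vertices are thin.

(b) If the walk is recurrent, then $h_o=1$ everywhere. Suppose that it is
transient, and let $\Gamma(x,y)$ be the expected number of visits to $y$
from $x$. By reversibility,
\[
  h_o(y)\leq\Gamma(o,y)=\frac{\deg y}{\deg o}\,\Gamma(y,o)
        =\frac{\deg y}{\deg o}\,\Gamma(o,o)\,h_y(o).
\]
The expectation of $h_{\pi_n}(o)$ is the probability of visiting $o$ at
time $n$ or later, which tends to $0$. As the degree is bounded,
$\inf_nh_o(\pi_n)=0$ almost surely.
\end{proof}

\begin{remark}
For the uniform downward walk on the binary tree with root $o$, we have
$h_o(\pi_n)=2^{-n}$, so the theory is undecidable. On this chain, $X$ is
not a trap exactly when almost every branch has infinitely many nodes
outside $X$. This can be stated with $\nabla$, so Theorem~\ref{th:main}
contains the undecidability of MSO+$\nabla$~\cite{BKS19,Berthon} as a
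special case.
\end{remark}

\section{Conclusion}

We have determined when the qualitative model-checking theorem of Bertrand
and Morvan survives the addition of set quantifiers. Among probabilistic
regular graphs of finite degree, it does so exactly on the concentrated
ones, and these can be recognised from the grammar. On each of the others,
the unlabelled graph and the almost-sure until operator already have an
undecidable theory.

We have not treated vertices of infinite in-degree, for which arcs may
join distant levels of the derivation tree. Another question concerns
chains that are not regular. Propositions~\ref{prop:atomless}
and~\ref{prop:comb} do not use a grammar, but we needed one to show that
they cover all cases. We do not know whether every non-concentrated chain
of bounded degree, with transition probabilities bounded away from zero,
has an undecidable theory.

\end{document}
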